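# How Many Architectures Does a Search Space Need? A Tight Law for ReLU Networks on DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

An architecture benchmark holds finitely many networks, while the possible wirings are unlimited. We ask how much the best list of $N$ architectures loses against all architectures of depth $L$, when every network is trained at its own learning rate. For linearized, infinitely wide ReLU networks on directed acyclic graphs, the worst-case overhead in training examples is $\Theta(1+\log L/\log 2N)$. The upper bound holds on every task and in every dimension, against competitors of any size with arbitrary skip connections, initialization variances and layerwise learning rates. The lower bound holds even for lists of arbitrary normalized kernels. Constant overhead therefore takes exactly polynomially many candidates. These can all share one graph, an MLP with fewer than $\log_2L$ extra edges, and differ only in $\log_2L$ learning rates. The proof rests on a bound for the Taylor coefficients of the tangent kernel that is uniform over all graphs.

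## 1 Introduction

Neural architecture search (NAS) rests on two choices: the **search space**, and the **learning rate** at which each candidate is trained. A comparison of wirings says little if some of them are trained far below the rate they can tolerate.

**Learning rates** adapted to the wiring were studied by Chen et al. (2024). They represent a network by a directed acyclic graph (DAG), normalize its initialization by in-degree, and scale its learning rate by the depths of its paths. On NAS-Bench-201, this rescaling changes the rankings and shrinks the accuracy gaps between architectures.

**Search spaces** are the subject of the question this raises. If properly scaled architectures resemble each other, a short list might stand in for all of them. How short can the list be, and what does a longer one buy? Counting does not help, because there are infinitely many DAGs of each depth. Grouping DAGs by path depths also fails: two DAGs with the same path depths can differ in speed by a factor of order $L$ (§4.2).

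We answer the question for linearized networks of infinite width. Our contributions are:

- Every DAG of depth $L$ is matched, up to a universal constant, by parallel MLPs with at most $4L$ hidden layers in total. It is also matched by one fixed graph with $\log_2L$ suitably chosen learning rates (§3.3).
- The best search space of size $N$ has overhead $\Theta(1+\log L/\log 2N)$. We construct such a space and prove the matching lower bound (§3.4).
- Searching over the depth of an MLP does not suffice. It leaves a gap of order at least $\sqrt L$ between kernels, however many depths are tried (§4.1).

## 2 Related Works

### 2.1 Learning Rates on Computational Graphs

The maximal update criterion of Yang et al. (2022) was extended to depth by Jelassi et al. (2023) and to DAGs by Chen et al. (2024). Wu et al. (2026) and Zhang et al. (2026) propose further rules based on effective depth and on weighted path sums. These works choose a rate for a given graph. We study the differences between graphs that remain once the rates are chosen.

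### 2.2 Kernels of Deep ReLU Networks

Daniely et al. (2016) attach kernels to computational graphs, and Yang (2020) computes the neural tangent kernel of Jacot et al. (2018) for general architectures. The closest results to ours are those of Geifman et al. (2020), Bietti & Bach (2021) and Chen & Xu (2021). They show that ReLU MLPs of different depths share one reproducing kernel Hilbert space (RKHS) on the sphere. Belfer et al. (2021) treat ResNets.

We take from Chen & Xu the idea of comparing Taylor coefficients through the singularities at $\pm1$. They fix an MLP first, so their domain of analyticity and their constants depend on it. The actual ratio between two normalized kernels can be of order $L$. We obtain one domain and one set of constants for all DAGs, and control the coefficients of degree below $L^2$, where the asymptotics need not have set in.

Our upper bound depends on the activation. With a free choice of activation, every power $\langle x,x'\rangle^m$ is a tangent kernel (Simon et al., 2022), and no finite list dominates all of these.

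### 2.3 Evaluating Architecture Search

Li & Talwalkar (2019) and Yang et al. (2020) found that random search and random architectures are strong baselines. Veit et al. (2016) view a ResNet as an ensemble of its paths. Chen et al. (2022) bound a kernel eigenvalue of a DAG by path statistics and use this to prune search spaces. We know of no earlier tight relation between the size of a search space and its overhead. Our lower bound adapts the averaging method for lower bounds on a single kernel (see Kamath et al., 2020) to $N$ kernels at once.

## 3 Methods

The argument has three steps.

1. A coefficientwise inequality between normalized kernels gives a comparison of training costs on every task (§3.1, §3.2).
2. Every DAG kernel is dominated by a convex combination of $\log_2L$ fixed kernels (§3.3).
3. Designing a search space then becomes a problem of covering a simplex, and the resulting bound is optimal (§3.4).

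Throughout, $c,C>0$ denote universal constants that may change from line to line. We take $L=2^J$ with $J\ge1$. Rounding a general depth changes only the constants.

### 3.1 DAG Networks and Their Kernels

An *architecture* $G$ is a finite DAG with one input and one output, in which every vertex lies on an input–output path. An edge $e$ with tail $e^-$ is either a weight edge or an identity edge between hidden vertices. For $x\in\mathbb S^{d-1}$ and width $n$, set
$$
z^{(v)}=\sum_{\text{weight }e\to v}W_eh^{(e^-)}+\sum_{\text{identity }e\to v}z^{(e^-)},\qquad h^{(v)}=\mathrm{ReLU}(z^{(v)}),\qquad h^{(\mathrm{in})}=\sqrt{n/2}\,x .
$$
The entries of $W_e$ are independent $\mathcal N(0,\tau_e/n)$ and have learning rate $\eta\lambda_e$. On edges into the scalar output, both the variance and the rate are divided by a further factor $n$. The numbers $\tau_e>0$ and $\lambda_e\ge0$ (not all zero) are part of the architecture. Its *depth* is the largest number of ReLUs on a path.

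The *standard prescription* takes $\tau_e=2/d_{\rm in}(v)$ for edges into $v$, as derived in Appendix A of Chen et al. (2024). It takes $\lambda_e=1$, except for the fan-in rate $\lambda_e=1/d_{\rm in}(\mathrm{out})$ on output edges.

We use the theorem of Yang (2020). If the output weights are centered, independent of the other weights and not reused, the tangent kernel converges almost surely as $n\to\infty$. Its limit is computed by treating backward weights as independent of forward weights. To write the limit, let
$$
\kappa(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi},\qquad \kappa'(\rho)=\frac12+\frac{\arcsin\rho}{\pi}.
$$
Both functions have nonnegative Taylor coefficients that sum to $1$.

Eliminating identity edges gives $z^{(v)}=\sum_e c_{v,e}W_eh^{(e^-)}$ for integers $c_{v,e}\ge 0$. Put $q_{\rm in}=1$, $q_v=\frac12\sum_ec_{v,e}^2\tau_eq_{e^-}$ and $p_{v,e}=c_{v,e}^2\tau_eq_{e^-}/(2q_v)$, so that $\sum_ep_{v,e}=1$. As functions of $\rho=\langle x,x'\rangle$, the correlations and rescaled tangent kernels satisfy
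$$
K_v=\sum_ep_{v,e}\Phi_{e^-},\qquad \Theta_v=\sum_ep_{v,e}\Big(\frac{2\lambda_e}{\tau_e}\Phi_{e^-}+\kappa'(K_{e^-})\Theta_{e^-}\Big).\tag{1}
$$
Here $\Phi_v=\kappa(K_v)$ at hidden vertices, $K_{\rm in}=\Phi_{\rm in}=\rho$ and $\Theta_{\rm in}=0$. A scalar factor can be absorbed into $\eta$, so we work with the *normalized kernel* $\bar\Theta_G=\Theta_{\rm out}/\Theta_{\rm out}(1)$.

Write $[\rho^m]F$ for the $m$-th Taylor coefficient of $F$. Write $F\preceq\tilde F$ if $[\rho^m]F\le[\rho^m]\tilde F$ for all $m$. By Schoenberg (1942), this holds exactly when the Gram matrices are ordered on every dataset in every dimension.

### 3.2 Training at Each Architecture's Own Learning Rate

A *task* is a distribution on $\mathbb S^{d-1}\times[-1,1]$, with risk $\mathcal R(f)=\mathbb E(y-f(x))^2$. It may be a population or a training set. Let $K$ be a kernel with $K(x,x)=1$, such as $\bar\Theta_G$. The linearized network starts at $f=0$, and a gradient step on a batch $\mathcal B$ is
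$$
f\leftarrow f+\gamma\sum_{(x,y)\in\mathcal B}(y-f(x))K(x,\cdot).\tag{2}
$$
We need two definitions.

- **Stable run.** This is a sequence of steps (2) with $0\le\gamma\le1/\lambda_{\max}$, where $\lambda_{\max}$ is the top eigenvalue of the Gram matrix of the current batch. Batches and rates may be chosen adaptively, and examples may repeat. The output is any convex combination of the iterates. The *cost* is the total number of examples processed.
- **Averaged SGD.** This is the stable run that uses $T$ independent examples, one per step, at a constant rate $\gamma<1$. It outputs the mean of iterates $0,\dots,T-1$.

For a batch of one example, the largest stable rate moves the output from $0$ to $y$. This is the maximal update criterion applied at the output vertex. Gradient descent on a batch diverges above twice the largest stable rate. Allowing $\gamma\lambda_{\max}\le\theta$ for a fixed $\theta<2$ changes only our constants (Appendix C).

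### 3.3 Reducing a Topology to $\log_2L$ Numbers

We use two families of candidates.

- **Bundles.** A bundle consists of disjoint MLPs with depths in $\{2,4,\dots,L\}$, with repetitions allowed, placed in parallel between the input and the output. It uses the standard prescription.
- **The network $U_L$.** Number the hidden vertices of a chain by their *height* $1,\dots,L$, so that the chain is $L\to\dots\to1\to\mathrm{out}$. Add a weight edge from the input to each of the heights $2,4,\dots,L$, and use the standard initialization. *Block* $j$ consists of the edges into heights in $(2^{j-1},2^j]$. Block $1$ also contains the last two edges of the chain.

**Theorem 1 (Domination of every DAG).** *Let $G$ be any architecture of depth at most $L$. There is a bundle $G'$ with at most $4L$ hidden vertices such that*
$$
\bar\Theta_G\preceq C\,\bar\Theta_{G'}.
$$
*The same holds with $G'=U_L$, for a suitable choice of one learning rate per block.*

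The constant does not depend on the depth, size, variances or learning rates of $G$. The reason is that the coefficients of $\bar\Theta_G$ form a probability distribution with no narrow peaks. The maxima of $m[\rho^m]\bar\Theta_G$ over the ranges $4^j\le m<4^{j+1}$ have a bounded sum, and an MLP of depth about $2^j$ covers the $j$-th range. The proof is in Appendices A and B.

### 3.4 The Size of a Search Space

We can now state the main result.

**Theorem 2 (Search space scaling).** *Let $N\ge1$ and*
$$
R=1+\frac{\log L}{\log 2N}.
$$

*(a) There is a list of at most $N$ bundles, each with at most $4L$ hidden vertices, with the following property. For every architecture $G$ of depth at most $L$, some member $G'$ satisfies*
$$
\bar\Theta_G\preceq CR\,\bar\Theta_{G'}.
$$
*Consequently, let $f$ be the output of any stable run of $G$ of cost $t\ge1$, on any task in any dimension, and let $0<\delta\le1$. Then averaged SGD on $G'$ reaches expected risk at most $\mathcal R(f)+\delta$ at cost $\lceil CRt/\delta^2\rceil$. The list may instead consist of at most $N$ settings of the block learning rates of $U_L$. For $N=1$, the network $U_L$ with the standard prescription suffices.*

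*(b) Take any $N$ positive semidefinite kernels with unit diagonal on $\mathbb S^{d-1}$, where $d\ge CL\log2N$. There are a task, a bundle of depth at most $L$, and $t\ge1$ such that:*

- *averaged SGD on the bundle has expected risk at most $t/T$ at cost $T$, for every $T$;*
- *with each of the $N$ kernels, every stable run of cost at most $c\,t\log L/\log2N$ has risk at least $1/32$.*

At a fixed small tolerance $\delta$, the optimal overhead is therefore $\Theta(R)$. In (a), the member $G'$ is chosen without seeing the task. In (b), the member and its entire run may be chosen with full knowledge of the task. The proofs are in Appendices C and D.

### 3.5 Implications for Architecture Benchmarks

**Search has logarithmic returns.** Up to constants, a list of size $N\le L$ improves on the best single network by the factor $\log2N$. Constant overhead needs $L^{\Omega(1)}$ candidates, and $L$ candidates achieve it.

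**Learning rates can replace wiring.** In this model, any advantage of a wiring is reproduced up to a constant by tuning $\log_2L$ rates on $U_L$. This gives a precise form to the concern of Chen et al. (2024) that benchmarks confound architectures with hyperparameters.

## 4 Examples

We report no experiments. Instead we show that two simpler approaches to Theorem 2 fail. The proofs are in Appendix E.

### 4.1 Searching over Depth Alone

**Proposition 3.** *There is a bundle $G$ of depth $L$ such that $\bar\Theta_G\preceq R'\,\bar\Theta_{G'}$, for an MLP $G'$ of any depth with the standard prescription, forces $R'\ge c\sqrt L$.*

The few extra edges of $U_L$ thus lower this factor from at least $c\sqrt L$ to $C\log L$.

### 4.2 Equal Path Depths

One might try to prove Theorem 1 by replacing each path with an MLP of the same depth. This can lose a factor of the order of the depth.

**Proposition 4.** *For every $\ell\ge1$ there are two DAGs $G_1,G_2$ with the standard prescription, each having one path of depth $\ell$ and $\ell^2$ paths of depth $2\ell+1$, such that*
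$$
[\rho^1]\bar\Theta_{G_1}\ge c,\qquad [\rho^1]\bar\Theta_{G_2}\le\frac{\pi}{\ell+1}.
$$

For uniform inputs and $d\to\infty$, linear targets have kernel eigenvalue $([\rho^1]\bar\Theta_G+o(1))/d$. So $G_1$ learns them $\Omega(\ell)$ times faster than $G_2$ under gradient flow with normalized kernels, although no statistic of path depths separates the two graphs.

## 5 Conclusion

Once each network has its own learning rate, the best $N$ architectures come within a factor $\Theta(1+\log L/\log2N)$ of all ReLU DAGs of depth $L$, and no list of $N$ kernels does better. The results have four limitations: 1) They concern linearized networks of infinite width and do not cover feature learning. 2) The upper bound does not cover convolutions or normalization layers. 3) Cost counts examples, so it ignores the parallelism of large batches. 4) The constants are not optimized.

## A Coefficient Bounds for All DAGs (for §3.3)

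Let $\mathcal K$ be the smallest set of power series that contains $\rho$ and is closed under $K\mapsto\kappa\circ K$ and under finite convex combinations. A *path kernel with $k$ gates* is a function
$$
F=K_0\prod_{i=1}^k\kappa'(K_i),\qquad K_0,\dots,K_k\in\mathcal K .
$$
Its coefficients $a_m=[\rho^m]F$ are nonnegative and sum to $1$. Unrolling (1) shows that, for $G$ of depth at most $L$, the kernel $\bar\Theta_G$ is a convex combination of path kernels with $k\le L$.

**Proposition A.1.** *Every path kernel with $k$ gates satisfies*
$$
\sum_{i\ge1}\ \max_{4^i\le m<4^{i+1}}ma_m\le C,\qquad a_m\le C(k+1)m^{-3/2}\quad(m\ge1).
$$

We prove this by bounding $F''$ in the unit disc $\mathbb D$, first near $1$ and then elsewhere.

The function $\kappa$ is holomorphic on $\Omega=\mathbb C\setminus((-\infty,-1]\cup[1,\infty))$. Put $\psi(u)=1-\kappa(1-u)$ and $h(u)=-\log\psi'(u)$. Since $\arccos(1-u)=2\arcsin\sqrt{u/2}$,
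$$
h(u)=\sqrt{2u}/\pi+O(|u|)\qquad(u\to0).\tag{3}
$$
Fix $r\in(0,1/2)$ so small that $|\arg h|\le2\pi/5$ and $|h|\le|u|^{1/2}$ on the sector
$$
\Sigma=\{0<|u|<r,\ |\arg u|<3\pi/4\}.
$$
In particular $|\psi'|\le1$ on $\Sigma$. Let $\Sigma^+$ and $\Sigma^-$ be the parts of $\Sigma$ above and below the real axis. Each is convex.

**Lemma A.2.** *For $K\in\mathcal K$, the function $\hat K(u)=1-K(1-u)$ extends holomorphically to $\Sigma$. It maps each of $\Sigma^+$, $(0,r)$ and $\Sigma^-$ into itself, and $|\hat K(u)|\le|u|$. Also $\operatorname{Im}h>0$ on $\Sigma^+$.*

*Proof.* The function $\arcsin$ maps $\Omega$ into the strip $|\operatorname{Re}z|<\pi/2$ and preserves the sign of the imaginary part. So $\operatorname{Re}\psi'>0$ and $\operatorname{Im}\psi'<0$ on $\Sigma^+$, which gives the last claim.

Let $u=x+iy\in\Sigma^+$. Then $\psi(u)/u=\int_0^1\psi'(tu)\,dt$ has modulus at most $1$ and argument in $(-\pi/2,0)$. If $\arg u\ge\pi/2$, this already gives $\psi(u)\in\Sigma^+$. Otherwise $x>0$, and we also use
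$$
\operatorname{Im}\psi(u)=\int_0^y\operatorname{Re}\psi'(x+it)\,dt>0 .
$$
Thus $\psi$ preserves $\Sigma^+$. It preserves $\Sigma^-$ by symmetry, and it clearly preserves $(0,r)$. The lemma follows by induction, using $\widehat{\kappa\circ K}=\psi\circ\hat K$ and convexity. ∎

On $\Sigma$ we can therefore write
$$
F(1-u)=(1-\hat K_0(u))\,e^{-S(u)},\qquad S=\sum_{i=1}^kh\circ\hat K_i .\tag{4}
$$
The function $S$ is real on $(0,r)$, has $\operatorname{Im}S\ge0$ on $\Sigma^+$, and satisfies $|S|\le k|u|^{1/2}$. Its real part is positive if $k\ge1$.

**Lemma A.3.** *There is $\mu\ge0$ on $(0,r/2]$, depending on $F$, with $\int\mu\le C$ and $\mu(s)\le C(k+1)s^{-1/2}$, such that*
$$
|F''(z)|\le\mu(s)/s\qquad\text{for }z\in\mathbb D,\ s=|1-z|\le r/2 .
$$

*Proof.* Let $u=1-z$, so $\operatorname{Re}u>0$ and $|u|=s$. We first compare $S$ at $u$ with $S$ at the real point $s$. The comparisons are trivial if $k=0$.

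Let $\phi$ be the Riemann map from $\mathbb D$ onto $\{1/2<|\zeta|<2,\ |\arg\zeta|<3\pi/4\}$ with $\phi(0)=1$ and $\phi'(0)>0$. By symmetry it preserves the sign of the imaginary part. Write $S(s\phi(\zeta))=\sum_m b_m\zeta^m$. The $b_m$ are real, and for $m\ge1$ and $0<t<1$,
$$
b_mt^m=\frac2\pi\int_0^\pi\operatorname{Im}S(s\phi(te^{i\alpha}))\,\sin m\alpha\,d\alpha .
$$
Since $|\sin m\alpha|\le m\sin\alpha$, letting $t\to1$ gives $|b_m|\le mb_1=m\,sS'(s)\phi'(0)$. This is the argument of Rogosinski (1932). The point $\phi^{-1}(u/s)$ lies in a fixed compact subset of $\mathbb D$. Hence $S'(s)\ge0$ and
$$
|S'(u)|+s|S''(u)|\le CS'(s).
$$
Harnack's inequality and the gradient estimate for the positive harmonic function $\operatorname{Re}S$ give
$$
\operatorname{Re}S(u)\ge cS(s),\qquad sS'(s)\le CS(s).
$$
Cauchy's estimate and $|\hat K_0|\le|u|$ give $|\hat K_0'(u)|+s|\hat K_0''(u)|\le C$. Differentiating (4) twice, we obtain
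$$
s|F''(z)|\le C\big(1+S'(s)(1+S(s))e^{-cS(s)}\big)=:\mu(s).
$$
The substitution $y=S(s)$ shows $\int\mu\le C$. The pointwise bound follows from $S'(s)\le CS(s)/s\le Cks^{-1/2}$. ∎

**Lemma A.4.** *For $z\in\mathbb D$ with $|1-z|\ge r/2$,*
$$
|F''(z)|\le C|1+z|^{-3/2},\qquad |F'''(z)|\le C|1+z|^{-5/2}.
$$

*Proof. Step 1: a common domain.* Let $Q$ be the open disc with center $1/4$ and radius $3/4$. Call $\zeta\in\Omega$ *good* if $\kappa(\zeta)\in Q$ and $|\kappa'(\zeta)|<1$.

The series $\kappa-1/4$ and $\kappa'$ have nonnegative coefficients, with sums $3/4$ and $1$, and their first two coefficients are positive. So both conditions hold on $\overline{\mathbb D}\setminus\{1\}$. Both functions are continuous on $\Omega\cup\{-1\}$. By compactness, for small $\varepsilon\in(0,r/8)$, every $\zeta\in\Omega$ with $|\zeta|<1+\varepsilon$ and $|1-\zeta|>r/8$ is good.

Let $\Gamma$ be the closed cone with apex $-1$ and half-angle $\pi/4$ around $(-\infty,-1]$, and put
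$$
\Delta=\{|z|<1+\varepsilon,\ |1-z|>r/4\}\setminus\Gamma .
$$
We claim that, for small $\varepsilon$, the point $\zeta=pz+(1-p)q$ is good whenever $z\in\Delta$, $q\in Q$ and $0\le p\le1$.

Only the case $|\zeta|\ge1$ needs proof. Then $p>0$ and $|z|\ge1$. Since $\overline Q$ touches the unit circle only at $1$, we have $|z-q|\ge c_0$ for some $c_0>0$ depending only on $r$. The identity
$$
|\zeta|^2=p|z|^2+(1-p)|q|^2-p(1-p)|z-q|^2
$$
gives $(1-p)c_0^2\le|z|^2-1\le3\varepsilon$. So $|\zeta-z|\le9\varepsilon/c_0^2<r/8$ for small $\varepsilon$. Thus $|1-\zeta|>r/8$ and $|\zeta|<1+\varepsilon$, and in particular $\zeta\notin[1,\infty)$.

If $\zeta\in(-\infty,-1]$, then $|\arg(q-\zeta)|\le\arcsin(3/5)<\pi/4$. This would put $z=\zeta-\frac{1-p}p(q-\zeta)$ in $\Gamma$. So $\zeta\in\Omega$, and the claim holds.

By induction, each $K\in\mathcal K$ extends to $\Delta$ in the form $pz+(1-p)q(z)$, with $q$ holomorphic and $Q$-valued. Its values are good. Hence $F$ is holomorphic on $\Delta$, and $|F|\le2$ there.

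*Step 2: behavior at $-1$.* Integrating $\kappa''(\zeta)=1/(\pi\sqrt{1-\zeta^2})$ along a segment gives
$$
|\kappa'(\zeta)-\kappa'(x)|\le C|\zeta-x|^{1/2}\qquad(\zeta\in\Omega,\ -1\le x<1).\tag{5}
$$
Let $z\in\Delta$ with $t=|1+z|/2\le t_0$, where $t_0$ is a small universal constant. We claim that for every $K\in\mathcal K$,
$$
|K(z)-x|\le t(1-x),\qquad\text{where }x=K(-1)\in[-1,1).\tag{6}
$$
This holds for the identity and is preserved by convex combinations. It remains to check composition with $\kappa$.

If $x\ge0$, the Taylor coefficients of $\kappa$ at $x$ are nonnegative. Together with convexity, this gives
$$
|\kappa(K(z))-\kappa(x)|\le\kappa(x+t(1-x))-\kappa(x)\le t(1-\kappa(x)).
$$
If $x\le0$, then (5) bounds the left side by $t(1-x)(\kappa'(x)+C\sqrt t)$. By strict convexity, $\kappa'(x)<(1-\kappa(x))/(1-x)$ with a uniform gap on $[-1,0]$. So the same bound holds for small $t_0$, which proves (6).

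Put $x_i=K_i(-1)$ and $\beta_i=1-\kappa'(x_i)=\arccos(x_i)/\pi$. Then $\sqrt{1-x_i}/\pi\le\beta_i\le1$. By (5) and (6), after decreasing $t_0$,
$$
|\kappa'(K_i(z))-(1-\beta_i)|\le C\sqrt t\,\beta_i\le\beta_i/2 .
$$
So the $i$-th gate has modulus at most $e^{-\beta_i/2}$ at both $z$ and $-1$. Let $\beta=\sum_i\beta_i$. Telescoping the product gives
$$
|F(z)-F(-1)|\le2t+C\sqrt t\,\beta e^{-\beta/2}\le C\sqrt t .
$$
With Step 1, this yields $|F(z)-F(-1)|\le C|1+z|^{1/2}$ on all of $\Delta$. For $z$ as in the lemma, $\Delta$ contains the disc of radius $c|1+z|$ about $z$. Cauchy's estimate completes the proof. ∎

*Proof of Proposition A.1.* We may assume $m\ge4$. Apply Cauchy's formula to $F''$ on circles of radius between $1-2/m$ and $1-1/m$, and average over the radius. With $\mathcal A$ the annulus between these circles,
$$
ma_m\le C\int_{\mathcal A}|F''|\,d\mathrm{Area}.
$$
By Lemma A.4, the part where $|1-z|\ge r/2$ contributes at most $Cm^{-1/2}$.

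On the rest write $z=1-se^{i\alpha}$, with $1/m\le s\le r/2$. Since $0<1-|z|^2\le4/m$, we have $s/2<\cos\alpha\le s/2+2/(ms)$. These angles have measure at most $C/(ms)$. Indeed, this is trivial for $ms<4$, and otherwise $\cos\alpha\le5/8$. Lemma A.3 now gives
$$
ma_m\le Cm^{-1/2}+C\int_0^{r/2}\mu(s)\,\frac{\mathbf 1\{ms\ge1\}}{ms}\,ds .
$$
The pointwise bound on $\mu$ proves the second claim. The first follows from $\int\mu\le C$ and $\sum_i\mathbf 1\{4^{i+1}s\ge1\}/(4^is)\le16/3$. ∎

## B The Dominating Networks (for §3.3)

We first show that the second bound of Proposition A.1 is attained from degree about $k^2$ onward, for the path kernels we need.

**Lemma B.1.** *For each $b\ge1$ there are $k_0\ge2$ and $A\ge1$ with the following property. Suppose a path kernel has $k\ge k_0$ gates, and $|\hat K_i(u)-u|\le b\,k^{1/2}|u|^{5/4}$ on $\Sigma$ for $1\le i\le k$. Then $a_m\ge ck\,m^{-3/2}$ for all $m\ge Ak^2$.*

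*Proof.* On $\Sigma$ we have $\operatorname{Re}(\sqrt{\hat K_i}+\sqrt u)\ge c|u|^{1/2}$. Hence $|\sqrt{\hat K_i}-\sqrt u|\le Cb\,k^{1/2}|u|^{3/4}$, and (3) gives
$$
|S-k\sqrt{2u}/\pi|\le Cb\,k^{3/2}|u|^{3/4}.
$$
Also $|e^{-S}-1+S|\le|S|^{3/2}$, because $\operatorname{Re}S\ge0$. By (4), the function
$$
H(z)=F(z)-1+k\sqrt{2(1-z)}/\pi
$$
satisfies $|H(1-u)|\le Cb\,k^{3/2}|u|^{3/4}$ on $\Sigma$. Cauchy's estimate near $1$ and Lemma A.4 elsewhere give
$$
|H'''(z)|\le Cb\,k^{3/2}|1-z|^{-9/4}+C|1+z|^{-5/2}\qquad(z\in\mathbb D).
$$
Integrating over $|z|=1-1/m$ gives $|[z^m]H|\le Cb\,k^{3/2}m^{-7/4}+Cm^{-3/2}$. Since $-[z^m]\sqrt{1-z}\ge cm^{-3/2}$,
$$
a_m\ge km^{-3/2}\big(c-Cb(k^2/m)^{1/4}-C/k\big).
$$
Take $A$ and $k_0$ large. ∎

Define kernels $B_1,\dots,B_J$, each with $B_j(1)=1$, in either of two ways.

**MLPs.** Let $B_j$ be the normalized kernel of the MLP of depth $2^j$. By (1), it is the average of $2^j+1$ path kernels, one for each edge.

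**Blocks of $U_L$.** Start a walk at the output and repeatedly move to a uniformly chosen parent. The walk visits height $k$ with probability
$$
\omega(k)=2^{-\#\{j\ge1:\,2^j<k\}}\in[1/k,\,2/k].
$$
By (1), under the standard prescription, each edge into height $k$ contributes $\omega(k)$ times a path kernel with $k$ gates. The output edge contributes a path kernel with weight $1$. Write the total contribution of block $j$ as $t_jB_j$. Counting edges gives $1\le t_j\le4$.

In both cases, for each $k\in(2^{j-1},2^j]$, the kernel $B_j$ contains a path kernel with $k$ gates and weight at least $2^{-j-1}$. For $k=2^j$ we take the one belonging to the edge from the input.

**Lemma B.2.** *There is a universal power of four $A$ with the following property. Put $I_1=[0,16A)$, and $I_j=[A4^j,A4^{j+1})$ for $j\ge2$. For both families,*
$$
[\rho^m]B_j\ge c\,4^{-j}\quad(m\in I_j),\qquad [\rho^m]B_J\ge cL\,m^{-3/2}\quad(m\ge A4^{J+1}).
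$$

*Proof.* We verify the hypothesis of Lemma B.1 for the path kernels just selected. Start the backward walk at a hidden vertex $v$, and let $T_v$ count the further hidden vertices it visits. Put $D_v=|\hat K_v(u)-u|\le2|u|$. On $\Sigma$ we have $|\psi(u)-u|\le|u|^{3/2}$, so (1) gives
$$
D_v\le\frac1{d_{\rm in}(v)}\sum_{\text{hidden parents }v'}\big(D_{v'}+|u|^{3/2}\big).
$$
Iterating $\ell=\lceil|u|^{-1/2}\rceil$ times,
$$
D_v\le|u|^{3/2}\,\mathbb E\min(T_v,\ell)+2|u|\,\mathbb P(T_v\ge\ell)\le4|u|^{5/4}\,\mathbb E\sqrt{T_v}.
$$

Let $v$ be a gate of a selected path kernel with $k$ gates. In the MLP, $T_v\le2k$. In $U_L$, the vertex $v$ has some height $i\le k$, and $\mathbb P(T_v\ge t)$ is either zero or $\omega(i+t)/\omega(i)\le2k/t$. In both cases $\mathbb E\sqrt{T_v}\le C\sqrt k$. So Lemma B.1 applies with a universal $b$. Fix its $k_0$ and $A$, and enlarge $A$ to a power of four.

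If $2^{j-1}\ge k_0$, summing over $k$ gives $[\rho^m]B_j\ge c2^jm^{-3/2}$ for all $m\ge A4^j$. This proves the claims for such $j$.

Only boundedly many $j$ remain. For these use the path kernel of the input edge. Its first gate has correlation $K\succeq\theta\rho$, where $\theta=1$ if $j=J$ and $\theta=1/2$ otherwise. Its second gate has correlation $\kappa(K)\succeq\rho/4$. Every further gate factor is $\succeq1/2$. Therefore
$$
B_j\succeq c\,\rho\,\kappa'(\theta\rho)\Big(\frac12+\frac{\rho}{4\pi}\Big).
$$
The series $\kappa'$ has constant term $1/2$ and odd coefficients of order $m^{-3/2}$. So $[\rho^m]B_j\ge c\,\theta^mm^{-3/2}$ for all $m\ge1$. This suffices on the bounded range $I_j$, and in the tail if $j=J$. Finally, the output edge gives $[\rho^0]B_1\ge1/(4\pi)$. ∎

*Proof of Theorem 1.* Let $F$ be a path kernel with $k\le L$, and put $\alpha_j=\max_{m\in I_j}ma_m$. We use $a_m\le1$ on $I_1$ and $a_m\le\alpha_j4^{-j}$ on $I_j$ for $2\le j\le J$. Beyond $I_J$ we use the second bound of Proposition A.1. Lemma B.2 then gives
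$$
F\preceq C\Big(B_1+B_J+\sum_{j=2}^J\alpha_jB_j\Big).
$$
By the first bound of Proposition A.1, the total weight on the right is at most a universal constant. Averaging over path kernels, we find for either family a probability vector $w$ with
$$
\bar\Theta_G\preceq C\sum_{j=1}^Jw_jB_j.\tag{7}
$$

Giving block $j$ of $U_L$ the rate $\lambda_e=w_j/t_j$ realizes this mixture exactly.

By (1), a bundle with $n_j$ MLPs of depth $2^j$ has mixture weights proportional to $n_j(2^j+1)$. In particular, bundles realize every rational $w$. For general $w$ take $n_j=\lceil Lw_j/(2^j+1)\rceil$. Then $\sum_jn_j(2^j+1)\le4L$, so this bundle has at most $4L$ hidden vertices and weights at least $w_j/4$. ∎

## C Constructing the Search Space (for §3.4)

The next lemma is standard. Its second part follows Cesa-Bianchi et al. (1996).

**Lemma C.1.** *Let $K$ have unit diagonal, and let $\|\cdot\|$ be its RKHS norm.*

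*(i) The output of a stable run of cost $t$ satisfies $\|f\|^2\le t$.*

*(ii) For every $f$ in the RKHS, the output $\bar g$ of averaged SGD with rate $\gamma\in(0,1)$ and cost $T$ satisfies*
$$
\mathbb E\,\mathcal R(\bar g)\le\frac{\mathcal R(f)}{1-\gamma}+\frac{\|f\|^2}{\gamma T}.
$$

*Proof.* (i) Suppose $\gamma\lambda_{\max}\le\theta<2$. Since $\lambda_{\max}\ge1$, also $\gamma\le\theta$. Let $\mathbf y$ and $\mathbf r$ be the vectors of labels and residuals on the batch. Step (2) increases $\|f\|^2$ by at most
$$
2\gamma\langle\mathbf y-\mathbf r,\mathbf r\rangle+\gamma\theta|\mathbf r|^2\le\frac{\gamma|\mathbf y|^2}{2-\theta}\le\frac{\theta}{2-\theta}|\mathcal B|.
$$
Take $\theta=1$, sum over the steps, and use convexity of the norm.

(ii) At iterate $g_i$ with example $(x,y)$, put $a=y-g_i(x)$ and $b=y-f(x)$. Using $2ab\le(1-\gamma)a^2+b^2/(1-\gamma)$,
$$
\|g_i-f\|^2-\|g_{i+1}-f\|^2=2\gamma a(a-b)-\gamma^2a^2\ge\gamma a^2-\frac{\gamma b^2}{1-\gamma}.
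$$
Take expectations, sum over $i$, and use convexity of $\mathcal R$. ∎

*Proof of Theorem 2(a).* Let $s=\min(J,\,1+\lfloor\log_4N\rfloor)$. Partition $\{1,\dots,J\}$ into nonempty sets $E_1,\dots,E_s$ of size at most $\lceil J/s\rceil\le3R$. For each tuple of positive integers $(m_1,\dots,m_s)$ with sum $2s$, form the probability vector
$$
w'_j=\frac{m_a}{2s|E_a|}\qquad(j\in E_a).
$$
There are $\binom{2s-1}{s-1}\le4^{s-1}\le N$ such vectors. Realize each as in the proof of Theorem 1, either exactly by $U_L$ or within a factor $4$ by a bundle. This is the list.

Given $G$, take $w$ from (7). The integers $1+\lfloor s\sum_{j\in E_a}w_j\rfloor$ sum to at most $2s$, so some tuple dominates them. For this tuple $w_j\le6R\,w_j'$ for all $j$, and hence $\bar\Theta_G\preceq CR\,\bar\Theta_{G'}$. For $N=1$, the standard prescription on $U_L$ has weights $t_j/\sum_it_i\ge1/(4J)$, which also suffices.

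If $R'K'-K$ is positive semidefinite, then $\|f\|_{K'}^2\le R'\|f\|_K^2$ (Aronszajn, 1950). By Lemma C.1(i), the output $f$ therefore has squared norm at most $CRt$ in the RKHS of $G'$. We may assume $\mathcal R(f)\le1$, since otherwise we can replace $f$ by $0$. Lemma C.1(ii) with $\gamma=\delta/4$ completes the proof. ∎

## D No Search Space Does Better (for §3.4)

*Proof of Theorem 2(b).* We build a random task from $s=\lceil C_1\log2N\rceil$ independent parts, where $C_1$ is a large universal constant.

**The task.** Take $s$ complete binary trees, each with its root at level $1$ and its leaves at level $J+1$. Assign orthonormal vectors $e_\nu$ to all nodes. This needs dimension at most $2sL$. Put $\rho_j=1-4^{-j}$ for $0\le j\le J$, and $\rho_{J+1}=1$. Represent a leaf whose path from the root is $\nu_1,\dots,\nu_{J+1}$ by the unit vector
$$
x=\sum_{j=1}^{J+1}\sqrt{\rho_j-\rho_{j-1}}\;e_{\nu_j}.
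$$
Two leaves with last common ancestor at level $j$ have inner product $\rho_j$. Leaves of different trees are orthogonal.

Independently for each tree $a$, choose a uniform level $j_a\in\{1,\dots,J\}$, a uniform node at that level, and a uniform sign $\epsilon_a$. The task draws $a$ uniformly and then a uniform leaf $x$ below the chosen node. Its label is $y=\epsilon_a\chi(x)$, where $\chi=1$ below the left child and $\chi=-1$ below the right child.

**A bundle learns it quickly.** Take the bundle with kernel $K=\frac1s\sum_aB_{j_a}$. For $A4^j\le m<2A4^j$,
$$
\rho_{j+1}^m-\rho_j^m\ge m\rho_j^{m}(\rho_{j+1}-\rho_j)\ge c .
$$
So Lemma B.2 gives $B_j(\rho_{j+1})-B_j(\rho_j)\ge c$ for every $j$.

Let $f_a=\mathbb E[\,yK(\langle x,\cdot\rangle)\mid a\,]$. This function vanishes on the other trees, since the labels have mean zero. By symmetry it equals $b_ay$ on part $a$, for a number
$$
b_a\ge\tfrac12\big(K(\rho_{j_a+1})-K(\rho_{j_a})\big)\ge c/s .
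$$
By the reproducing property, the $f_a$ are orthogonal and $\|f_a\|^2=b_a$. Thus $\sum_af_a/b_a$ has zero risk and squared norm at most $Cs^2$. Lemma C.1(ii) with $\gamma=1/2$ gives expected risk at most $t/T$, where $t=C's^2$ for a universal $C'\ge1$. This holds for every realization of the task.

**Every listed kernel learns it slowly.** Fix one of the $N$ kernels, and let $\varphi$ be its feature map, so $\|\varphi(x)\|=1$. Put $\mu_a=\mathbb E[\chi(x)\varphi(x)\mid a]$.

Along a uniform path from the root to a leaf, the averages of $\varphi$ over the leaves below the current node form a martingale in the unit ball. Its squared increments have total expectation at most $1$. Its increment at the chosen node is $\pm\mu_a$. Hence $\mathbb E\|\mu_a\|^2\le1/J$.

Call $a$ *light* if $\|\mu_a\|^2\le16/J$. The indices fail to be light independently, each with probability at most $1/16$. So there are $D\ge s/2$ light indices, except with probability at most $2^s16^{-s/2}=2^{-s}$.

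The Gram matrix of the light $\mu_a$ has trace at most $16D/J$. Let $\Pi$ be the projection of $\mathbb R^D$ onto its eigenspaces with eigenvalue at most $32/J$. Then $\Pi$ has rank at least $D/2\ge s/4$, and it does not depend on the signs.

For a projection of rank $m$ and a uniform sign vector $\epsilon$, the Hanson–Wright inequality (Rudelson & Vershynin, 2013) gives $\mathbb P(|\Pi\epsilon|^2<m/2)\le2e^{-cm}$. So the vector $\epsilon$ of light signs satisfies $|\Pi\epsilon|^2\ge s/8$, except with probability $2e^{-cs}$. For large $C_1$ we have $N(2^{-s}+2e^{-cs})<1$. Fix a task for which both events hold for all $N$ kernels.

Let $f$ be the output of a stable run of cost at most $sJ/1024$ with one of these kernels. Put $\xi=(\langle f,\mu_a\rangle)_{a\text{ light}}$. By Lemma C.1(i),
$$
|\Pi\xi|^2\le\frac{32}J\|f\|^2\le\frac s{32}.
$$
By Jensen's inequality, the risk on a light part $a$ is at least $(\epsilon_a-\xi_a)^2$. Therefore
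$$
\mathcal R(f)\ge\frac1s|\Pi\epsilon-\Pi\xi|^2\ge\frac1s\Big(\sqrt{s/8}-\sqrt{s/32}\Big)^2=\frac1{32}.
$$
Finally, $sJ/1024\ge c\,t\log L/\log2N$. ∎

## E Derivations for the Examples (for §4)

Let $M_\ell$ be the unnormalized kernel $\Theta_{\rm out}$ of the depth-$\ell$ MLP, so $M_\ell(1)=\ell+1$. Removing the first layer gives $M_{\ell+1}(0)=M_\ell(\kappa(0))=M_\ell(1/\pi)$. Removing the last layer gives $M_{\ell+1}(0)\le1+M_\ell(0)$. So $M_\ell(1/\pi)-M_\ell(0)\le1$. Since all coefficients are nonnegative,
$$
[\rho^1]\frac{M_\ell}{M_\ell(1)}\le\frac{\pi}{\ell+1}.\tag{8}
$$

*Proof of Proposition 3.* Take the bundle with kernel $(B_1+B_J)/2$, and let $G'$ have depth $\ell$. At degree $1$, Lemma B.2 and (8) give $R'\ge c(\ell+1)$. At large degrees, Lemma B.2 and Proposition A.1 give $R'\ge cL/(\ell+1)$. Multiply the two bounds. ∎

*Proof of Proposition 4.* Let $G_2$ consist of disjoint parallel MLPs with the stated depths. Its normalized kernel is a convex combination of theirs, so (8) applies.

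For $G_1$, start with a chain of $\ell$ hidden vertices whose last vertex feeds $\ell^2$ parallel vertices. These vertices and the input all feed a vertex $v_1$, which begins a chain $v_1\to\dots\to v_\ell\to\mathrm{out}$. The path depths are as stated.

By (1), $\Theta_{\rm out}(1)\le\ell^2+2\ell+2\le5\ell^2$. Each of the $\ell^2$ edges from a parallel vertex into $v_1$ contributes, with weight $1$, the path kernel
$$
F=\kappa^{\circ(\ell+1)}\prod_{i=1}^\ell\kappa'(K_{v_i}),\qquad K_{v_1}=\frac{\rho+\ell^2\kappa^{\circ(\ell+1)}}{\ell^2+1},\qquad K_{v_{i+1}}=\kappa(K_{v_i}).
$$
So it suffices to show $F'(0)\ge c$.

On $(0,1]$ we have $\psi(s)\le s-cs^{3/2}$, and hence $\psi(s)^{-1/2}\ge s^{-1/2}+c/2$. Iterating gives $1-\kappa^{\circ(\ell+1)}(0)\le C/\ell^2$. Since $\kappa(x)\ge x$, the numbers $x_i=K_{v_i}(0)\ge0$ all satisfy $1-x_i\le C/\ell^2$.

It follows that $\kappa'(x_i)\ge\max(1/2,\,1-C/\ell)$, so every product of at most $\ell$ such factors is at least $c$. It also follows that $\kappa''(x_i)\ge c\ell$ and, by the chain rule, that $K_{v_i}'(0)\ge c/\ell^2$. Therefore
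$$
F'(0)\ge c\sum_{i=1}^\ell\kappa''(x_i)K_{v_i}'(0)\ge c .\qquad∎
$$
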